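\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}

\title{Linear-Time Compressive Phase Retrieval\\ without Density Evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of a $K$-sparse vector $x\in\CC^n$, up to a global phase, from the magnitudes $y=|Ax|$, where the matrix $A$ can be chosen freely. Pedarsani, Lee and Ramchandran showed that $4K(1+\epsilon)$ measurements and $\OO(K)$ time and memory suffice to find all but an arbitrarily small fraction of the non-zero components, given either an adaptive first stage or partial knowledge of the support. We give a short, elementary proof of this theorem through a simpler construction. Each component is multiplied by a random weight and sent to a single random bin. In most bins the weighted components have very different sizes, so a ratio test locates them one at a time. The proof needs neither adaptivity nor knowledge of the support. It uses only slightly more than $3K$ measurements, and its failure probability is exponentially small in $K$.
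\end{abstract}

\section{Introduction}

In compressive phase retrieval, a signal $x\in\CC^n$ with $K$ non-zero components is observed through the entrywise magnitudes $y=|Ax|$. One has to choose the matrix $A\in\CC^{m\times n}$ and reconstruct $x$ up to a global phase. The model comes from optics and crystallography, where detectors record intensity alone. We review only the work closest to ours; a broader account is given in \cite{PYLR}.

The problem goes back to Moravec \emph{et al.} \cite{MRB}. Ak\c{c}akaya and Tarokh \cite{AT} proved that $4K-1$ magnitudes determine the signal, and $4K-o(K)$ are necessary if one matrix must determine every signal exactly \cite{HMW}. The SUPER algorithm of Cai \emph{et al.} \cite{CBJC} uses $\OO(K)$ measurements and $\OO(K\log K)$ time. Nakos \cite{Nakos} decodes $4K-1$ deterministic measurements in $\OO(K^3)$ time by Prony's method. Li and Nakos \cite{LN} obtain the guarantee of SUPER more simply, by hashing the components into bins, applying \cite{Nakos} in each bin, and then aligning the phases of the bins. None of these results combines about $4K$ measurements with linear time.

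That combination is the main theorem of Pedarsani, Lee and Ramchandran \cite{PLR}. It states that, for fixed $\epsilon,p>0$, one can recover with high probability all but a fraction $p$ of the non-zero components from $4K(1+\epsilon)$ measurements, in $\OO(K)$ time and memory. It assumes that some measurements are adaptive, or that a small fraction of the support is known. The journal version \cite{PYLR} assumes a uniformly random support instead. The algorithm, irregular PhaseCode, is a peeling decoder on a graph with a truncated harmonic degree distribution. Its analysis needs density evolution, a fixed-point estimate, a tree approximation, a martingale bound, the solution of a trigonometric system, and an initialization stage. The linear-time compressive sensing scheme of Li \emph{et al.} \cite{LYPPR}, from which \cite{PLR} derives exact recovery with about $6K$ magnitudes, also rests on density evolution.

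\subsection{Main Contribution}

We prove the following stronger form of the theorem of \cite{PLR}.

\begin{theorem}\label{thm:main}
Let $\epsilon,p\in(0,1)$, $s=\lceil 20/(\epsilon^2p)\rceil$ and $n\ge K\ge s$. There are an explicit, non-adaptive random matrix $A\in\CC^{m\times n}$ with
\[
m\le 3(1+\epsilon)K+3s+4
\]
and a decoder using $\OO(sK)$ time and memory such that the following hold for every $x\in\CC^n$ with $K$ non-zero components.
\begin{enumerate}
\item[(i)] With probability one, the output on $|Ax|$ consists of pairs $(j,\sigma x_j)$ with $x_j\ne0$, where $|\sigma|=1$ and $\sigma$ is the same for all pairs.
\item[(ii)] With probability at least $1-\exp(-p^2K/(8s^2))$, at least $(1-p)K$ different indices $j$ are output.
\end{enumerate}
\end{theorem}

For fixed $\epsilon$ and $p$, the time and memory are $\OO(K)$, and $m\le4K(1+\epsilon)$ once $K\ge3s+4$. We obtain this guarantee with our own matrix and decoder, and do not re-analyze the irregular graph of \cite{PLR}. Our bins are decoded separately, so nothing has to propagate through a graph and nothing has to be initialized. The whole proof is in Section~\ref{sec:main}. Its only outside ingredients are the inequalities of Chebyshev and McDiarmid.

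Several ideas are borrowed. The closest construction is that of Li and Nakos \cite{LN}, who solve bins separately and, in another algorithm in the same paper, use a random linear form as a common phase reference. The separation into a linear layer and a phase layer appears in \cite{PLR,YPB,IVW}, and our three magnitudes per linear form are those of \cite[Section~4]{PLR}. Removing components with a polynomial that vanishes on them is Prony's idea, and finding a dominant term from a ratio of consecutive moments is Bernoulli's; see \cite{Hildebrand}. Random weights that make one coordinate dominate are used in \cite{AKO,LZ}. What we add is the use of such weights to replace Prony's root finding by rounding. A bin with $s$ components then needs $s+1$ moments rather than $2s$, and is decoded in a number of operations independent of $n$.

\section{Problem definition}\label{sec:def}

Write $[n]=\{1,\dots,n\}$. The signal $x$ is arbitrary but fixed. Its support is $S$, with $|S|=K$, and we call the indices in $S$ \emph{balls}. The decoder receives $y=|Ax|$ without noise. We use the following conventions, which are also those under which PhaseCode is analyzed.
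\begin{itemize}
\item Probabilities are over the choice of $A$. The lower bound $4K-o(K)$ concerns a single matrix that works for all signals, so it does not conflict with Theorem~\ref{thm:main}.
\item A real number occupies one memory cell. Arithmetic, comparison and rounding to an index take unit time.
\item The stored description of $A$ is not counted as working memory. The decoder may look up the parameters of a column.
\end{itemize}

\section{Recovery based on randomly weighted bins}\label{sec:main}

Let $s$ be as in Theorem~\ref{thm:main}, and put
\[
M=\Big\lceil\frac{(1+\epsilon)K}{s+1}\Big\rceil,\qquad R=4n^{s+1}.
\]
Give each $j\in[n]$ a uniformly random bin $h(j)\in[M]$ and a weight $g_j=R^{\theta_j}$, where $\theta_j$ is uniform on the real interval $[0,s^3]$. All these choices are independent. Let $w_j=g_jx_j$, and let $S_b$ be the set of balls in bin $b$. Define the \emph{moments} $z_{b,k}$ and the \emph{reference} $r$ by
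\[
z_{b,k}=\sum_{j:\,h(j)=b}j^k\,w_j\quad(b\in[M],\ 0\le k\le s),\qquad r=\sum_{j\in[n]}w_j .
\]
These are linear forms in $x$. We measure $|r|$ and, for every moment $z$, the three magnitudes
\[
|z|,\qquad |r+z|,\qquad |\bi r+z|,
\]
where $\bi$ is the imaginary unit. This defines $A$, which has $m=1+3M(s+1)\le3(1+\epsilon)K+3s+4$ rows.

Call bin $b$ \emph{good} if $|S_b|\le s$ and any two of the numbers $|w_j|$, $j\in S_b$, differ by a factor of at least $R$. We show that most balls lie in good bins, that a good bin can be decoded from its moments, and that the magnitudes give the moments.

\begin{lemma}\label{lem:good}
With probability at least $1-\exp(-p^2K/(8s^2))$, at least $(1-p)K$ balls lie in good bins.
\end{lemma}

\begin{proof}
Fix a ball. The number $X$ of other balls in its bin is binomial. Since $\epsilon<1$ and $\epsilon s\ge3$,
\[
\operatorname{Var}X\le\EE X\le\frac{s+1}{1+\epsilon}\le\Big(1-\frac\epsilon3\Big)s .
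\]
Chebyshev's inequality gives $\PP(X\ge s)\le9/(\epsilon^2s)$.

Now condition on any $h$ for which $X<s$. For the balls $j$ in this bin, the numbers $\log_R|w_j|=\theta_j+\log_R|x_j|$ are independent and uniform on intervals of length $s^3$. Two given ones are within distance $1$ with probability at most $2/s^3$, and there are at most $s^2/2$ pairs. So the bin of our ball fails to be good with probability at most $9/(\epsilon^2s)+1/s\le p/2$. Hence the number $G$ of balls in good bins satisfies $\EE G\ge(1-p/2)K$.

McDiarmid's inequality \cite{McD} states that if $G$ is a function of $K$ independent variables, and changing one variable changes $G$ by at most $c$, then $\PP(G\le\EE G-u)\le\exp(-2u^2/(Kc^2))$ for $u>0$. Here the variables are the pairs $(h(j),\theta_j)$, $j\in S$. Changing one affects at most two bins, each of which contributes between $0$ and $s$ to $G$. Take $c=2s$ and $u=pK/2$.
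\end{proof}

\subsection{Ratio-Test Decoding}

For $J\subseteq[n]$ let $P_J(t)=\prod_{\ell\in J}(t-\ell)$, with $P_\emptyset=1$. With probability one, for all $U\subseteq S$ and $J\subseteq[n]$,
\begin{equation}\label{eq:generic}
\sum_{j\in U}P_J(j)\,w_j=0\quad\Longleftrightarrow\quad U\subseteq J .
\end{equation}
Indeed, if $U\subseteq J$ then every term vanishes. Otherwise the sum is a non-zero linear form in the independent, continuously distributed weights $g_j$, so it vanishes with probability zero. There are only finitely many pairs $(U,J)$.

Fix a bin $b$. For a polynomial $P(t)=\sum_kc_kt^k$ of degree at most $s$, the moments of the bin allow us to compute
\[
\Phi(P):=\sum_{j\in S_b}P(j)\,w_j=\sum_kc_k\,z_{b,k}.
\]
The bin is decoded in two steps.
\begin{enumerate}
\item Start with $J=\emptyset$ and repeat $s$ times: if $\Phi(P_J)\ne0$, add to $J$ an element of $[n]$ nearest to $\Phi(tP_J)/\Phi(P_J)$.
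\item If now $\Phi(P_J)\ne0$, output nothing. Otherwise compute
\[
\hat x_\ell=\frac{\Phi(P_{J\setminus\{\ell\}})}{g_\ell\,P_{J\setminus\{\ell\}}(\ell)}\qquad(\ell\in J),
\]
and output the pairs $(\ell,\hat x_\ell)$ with $\hat x_\ell\ne0$.
\end{enumerate}
Every polynomial used has degree at most $s$. Each new one comes from an earlier one by multiplying or dividing by a linear factor, so a bin takes $\OO(s^2)$ operations.

\begin{lemma}\label{lem:decode}
Assume \eqref{eq:generic}. The output for bin $b$ is either empty or equal to $\{(j,x_j):j\in S_b\}$. If the bin is good, it is the latter.
\end{lemma}

\begin{proof}
If $\Phi(P_J)=0$ in Step 2, then $S_b\subseteq J$ by \eqref{eq:generic}. Thus $P_{J\setminus\{\ell\}}$ vanishes on $S_b\setminus\{\ell\}$, so $\hat x_\ell=x_\ell$ for $\ell\in S_b$ and $\hat x_\ell=0$ for $\ell\in J\setminus S_b$. This proves the first claim.

Let the bin be good. It suffices to show that a round of Step 1 that begins with $J\subsetneq S_b$ adds a new element of $S_b$. Then $J=S_b$ after at most $s$ rounds, and $\Phi(P_J)=0$ from that point on.

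Let $\ell$ maximize $|w_\ell|$ over $S_b\setminus J$, and put $a=|P_J(\ell)w_\ell|$. Since $P_J(\ell)$ is a non-zero integer, $a\ge|w_\ell|>0$. Every other non-zero term $P_J(j)w_j$ of $\Phi(P_J)$ has $j\in S_b\setminus J$, so $|w_j|\le a/R$, while $|P_J(j)|\le n^{s-1}$. The absolute values of these other terms therefore sum to at most $n^sa/R=a/(4n)$. It follows that $|\Phi(P_J)|\ge3a/4$ and
\[
\left|\frac{\Phi(tP_J)}{\Phi(P_J)}-\ell\right|
=\frac{\big|\sum_{j\in S_b\setminus\{\ell\}}(j-\ell)P_J(j)w_j\big|}{|\Phi(P_J)|}
\le\frac{a/4}{3a/4}=\frac13 .
\]
So this round adds $\ell$.
\end{proof}

\subsection{How to obtain the moments from magnitudes?}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume \eqref{eq:generic}, which holds with probability one. Taking $U=S$ and $J=\emptyset$ shows that $r\ne0$. Put $\sigma=\bar r/|r|$. Expanding the squares gives, for every moment $z$,
\begin{equation}\label{eq:polar}
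\sigma z=\frac{|r+z|^2-|r|^2-|z|^2}{2|r|}+\bi\,\frac{|\bi r+z|^2-|r|^2-|z|^2}{2|r|}.
\end{equation}
The decoder thus obtains all moments of the signal $\sigma x$, and runs Steps 1 and 2 on every bin. The signal $\sigma x$ also satisfies \eqref{eq:generic}, and it has the same good bins as $x$. Lemma~\ref{lem:decode} gives (i), and together with Lemma~\ref{lem:good} it gives (ii). The time and memory are $\OO(Ms^2)=\OO(sK)$.
\end{proof}

\section{Two variants: bounded entries and fewer measurements}

The proof of the theorem is complete, and this section is not needed for it. Here the decoder may also use square roots, trigonometric functions and their inverses, as PhaseCode does.

The matrix of Section~\ref{sec:main} has entries of size up to $n^{\OO(s^4)}$. The problem permits this, but large entries are not essential for avoiding density evolution. Since a good bin has bounded size, we can instead apply guess and check, as used in \cite{PLR} for one unknown ball, to the whole bin.

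\begin{proposition}\label{prop:bounded}
For fixed $\epsilon,p$ and all large $K$, conclusions (i) and (ii) of Theorem~\ref{thm:main} can be achieved in $\OO(K)$ time and memory by a non-adaptive matrix with at most $4(1+\epsilon)K$ rows and entries of modulus at most $2$.
\end{proposition}

\begin{proof}
Keep $s$, $M$ and $h$, and let $\omega=2\pi/n$. Independently, choose a uniformly random $s^3$-th root of unity $\zeta_j$ for each $j$, and choose $\alpha,\beta$ uniformly on the unit circle. The reference is now $r=\sum_j\alpha^jx_j$, which is non-zero with probability one. Bin $b$ has the linear forms
\[
u_k=\sum_{h(j)=b}\zeta_j^kx_j,\qquad v_k=\sum_{h(j)=b}\zeta_j^ke^{\bi\omega j}x_j\quad(0\le k<s),\qquad c=\sum_{h(j)=b}\beta^jx_j .
\]
Measure $|r|$ once. In each bin measure $|z|$ and $|r+z|$ for each of these forms $z$, and also $|\bi r+c|$. The total is $1+M(4s+3)\le4(1+\epsilon)K+4s+5-M$, which is at most $4(1+\epsilon)K$ for large $K$.

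Multiply $x$ by $\bar r/|r|$, which does not depend on $\beta$, so that $r>0$. By \eqref{eq:polar} we know $c$. We also know the modulus and real part of each $u_k$ and $v_k$, which leaves at most two possibilities for each. Try all combinations of these possibilities, together with all $s$-element sets $Z$ of $s^3$-th roots of unity. In each trial solve the invertible Vandermonde systems
\[
\sum_{\zeta\in Z}\zeta^ka_\zeta=u_k,\qquad\sum_{\zeta\in Z}\zeta^ka'_\zeta=v_k\qquad(0\le k<s).
\]
Form a sparse candidate $x'$ by placing each non-zero $a_\zeta$ at the index $j\in[n]$ with $e^{\bi\omega j}=a'_\zeta/a_\zeta$. Discard the trial if some such index does not exist or two of them coincide. Output the first candidate with $\sum_j\beta^jx'_j=c$, if there is one.

The candidates are finite in number and do not depend on $\beta$, and a non-zero polynomial has finitely many roots. So with probability one, only the restriction of $x$ to $S_b$ can pass the check. Now call a bin good if it has at most $s$ balls and their labels $\zeta_j$ are distinct. In a good bin, a trial with the true $u_k,v_k$ and with $Z\supseteq\{\zeta_j:j\in S_b\}$ produces this restriction. Two labels coincide with probability $1/s^3\le2/s^3$, so the proof of Lemma~\ref{lem:good} applies with $\zeta_j$ in place of $\theta_j$. The work per bin is $s^{\OO(s)}$, which is independent of $K$ and $n$.
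\end{proof}

In the other direction, a strong reference makes one of the three magnitudes redundant. This is the principle of two-step phase-shifting holography \cite{Meng}.

\begin{proposition}\label{prop:two}
Theorem~\ref{thm:main} holds with $m\le2(1+\epsilon)K+2s+3$ if the failure probabilities in (i) and (ii) are each increased by $1/n$.
\end{proposition}

\begin{proof}
Keep the moments of Section~\ref{sec:main}, but use the reference $r=\sum_j\gamma_jw_j$, with new independent variables $\gamma_j$ uniform on $[0,4n^{s+2}]$. Measure $|r|$ and, for each moment $z$, only $|r+z|$ and $|\bi r+z|$.

Let $|w_\ell|=\max_j|w_j|$ and $B=n^{s+1}|w_\ell|$, so that every moment has $|z|\le B$. When all other variables are fixed, the values of $\gamma_\ell$ with $|r|<2B$ lie in an interval of length $4n^{s+1}$. Hence $|r|\ge2B$ with probability at least $1-1/n$.

In that case $|z/r|\le1/2$, and we know the distances from $z/r$ to $-1$ and to $-\bi$. They determine $z/r$ up to reflection in the line through these two points. That line is at distance $1/\sqrt2>1/2$ from the origin, so $z/r$ is the solution on the origin's side, and it is found by solving a quadratic equation. Multiplying by $|r|$ gives $\sigma z$, where $\sigma=\bar r/|r|$. The bins are then decoded as before.
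\end{proof}

\section{Conclusion}

We have proved the recovery guarantee of \cite{PLR}, without its initialization assumptions, from a balls-and-bins estimate, a ratio test and the polarization identity. The construction uses about $3K$ measurements. A stronger reference reduces this to about $2K$, which is the number of real unknowns when the support is given.

These results, like those of \cite{PLR}, concern noiseless measurements and exact arithmetic. Our main construction has a very large dynamic range, and its bounded variant has a very large constant in the running time, so we do not propose either as a practical replacement for PhaseCode. We do not know whether $2K(1+\epsilon)$ measurements and linear time can be reached with entries of comparable size.

\end{document}
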